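\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\MSE}{\mathrm{MSE}}

\title{Prediction error under random distributional shifts:\\ a proof by two coin tosses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When a population drifts at random, a long-term outcome can be predicted from old records of that outcome, from recent records of a proxy, or from both. Bansak, Paulson and Rothenh\"ausler (2023) determined the mean-squared errors of these \emph{standard}, \emph{proxy} and \emph{hybrid} approaches. We give a simpler proof of their theorem under the same assumptions. The errors are identical in all shift models that satisfy the assumptions, so it is enough to look at one model. We choose the model in which, at each step, a coin decides whether the distribution stays where it is or collapses to one random point. There are then only three cases, and all three formulas, including their exact remainder, can be read from one table. The same model shows that the hybrid approach is minimax.
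\end{abstract}

\section{INTRODUCTION}

By the time a long-term outcome has been recorded, the population in which it was measured may have changed. For example, an agency that wants to predict the two-year employment of arriving asylum seekers has complete records only for people who arrived at least two years earlier. Its records of one-year employment are fresher, but they measure something else.

\citet{bpr} study this trade-off in a model where the distribution of the outcomes receives a random shock in every period. Their main result (their Theorem~1) expresses the mean-squared errors of three prediction strategies through the strengths of the shocks and the quality of the proxy. Their proof is a direct calculation. It finds the covariance matrix of the first shock and sums this matrix against a test function to get a variance identity. It then needs a second identity for the second shock, whose base distribution is itself random; this step is left to analogy. Finally, each of the three errors is expanded in the shocks and recentered so that the identities apply.

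This paper avoids these calculations. Once we know that the assumptions \emph{determine} the errors, we may evaluate them in any model we like. In the model we pick, every distribution is either the original one or a point mass, so the predictions can be written down at sight.

\subsection{Contributions}

\noindent\textbf{A simpler proof.} Appendix~\ref{app:main} proves the full theorem from the definitions. It evaluates no covariance matrix, uses no variance identity for test functions, and does not expand the errors in the shocks. Each term of the theorem comes from one row of a three-row table.

\smallskip
\noindent\textbf{Optimality.} The model used in the proof is least favorable. As a result, no predictor based on the available data, linear or not, has a smaller worst-case error than the hybrid approach (Corollary~\ref{cor:minimax}).

\section{RELATED WORK}

\noindent\textbf{Random distribution shift.} The setting, the predictors and Theorems~\ref{thm:mse} and~\ref{thm:asym} are due to \citet{bpr}, and we know of no proof of Theorem~\ref{thm:mse} besides theirs. We keep one of their ideas, which is to reach products of two probabilities through events with two elements. They use it to calculate covariances, while we only use it to see that the second moments are unique. The exact remainder that we state is implicit in their second variance identity. Variance formulas for randomly perturbed means appear earlier in \citet{jr22}, and \citet{jr24} apply such formulas to domain adaptation. In a related asymptotic model, \citet{zr} prove that an update based on summary data is optimal among linear adjustments. Corollary~\ref{cor:minimax} instead concerns infinite data and allows nonlinear predictors.

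\smallskip
\noindent\textbf{All-or-nothing resampling.} Our auxiliary model is not new. It is the star-shaped $\Lambda$-Fleming--Viot process of population genetics, without mutation and observed at discrete times \citep[see][]{gm}. Similar mixtures of identical and independent responses are classical models for clustered categorical data \citep{altham,cohen}, and such a mixture describes the first two draws from a Dirichlet process \citep{bm}. Here the model is only a device for computing, and we use no result from this literature.

\smallskip
\noindent\textbf{Moment matching.} Exchanging a random variable for a more convenient one with the same first two moments goes back at least to \citet{lindeberg}. For a quadratic loss the exchange is exact. What we add is the observation that exchanging the shocks for all-or-nothing resampling reduces the theorem of \citet{bpr} to a list of three cases.

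\section{SETUP}

\subsection{Preliminaries}

We follow the notation of \citet{bpr}. A unit has covariates $X$, a short-term outcome $Y_1$ and a long-term outcome $Y_2$, with values in finite sets $\mathcal{X}$ and $\mathcal{Y}_1,\mathcal{Y}_2\subset\mathbb{R}$. For $t\in\{-2,-1,0\}$, let $P_t$ be their joint law in period $t$, with expectation $\E_t$ and variance $\Var_t$. The law of $X$ may change with $t$, but its support is always $\mathcal{X}$. The target is
\[
\tau(x)=\E_0[Y_2\mid X=x].
\]
Samples are infinite, so the analyst knows $P_{-2}$, the law of $(Y_1,X)$ under $P_{-1}$, and the law of $X$ under $P_0$.

\subsection{Alternative approaches}

Let $\tilde Y_1$ be any fixed function of $Y_1$, such as $Y_1$ itself or a linear rescaling fitted under $P_{-2}$. The standard, proxy and hybrid predictors are, in this order,
\begin{enumerate}
\item $\tau^A(x)=\E_{-2}[Y_2\mid X=x]$,
\item $\tilde\tau^B(x)=\E_{-1}[\tilde Y_1\mid X=x]$,
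\item $\tau^C(x)=\E_{-1}\big[\E_{-2}[Y_2\mid Y_1,X]\;\big|\;X=x\big]$.
\end{enumerate}
Where $P_{-2}(y_1|x)=0$, we set the inner expectation in $\tau^C$ to zero. The choice does not matter, because Assumption~\ref{ass:centered} below then forces $P_{-1}(y_1|x)=0$ almost surely.

\section{PREDICTIONS UNDER DISTRIBUTION SHIFT}

The law $P_{-2}$ is deterministic, whereas $P_{-1}(\cdot|x)$ and $P_0(\cdot|x)$ are random probability distributions on $\mathcal{Y}_1\times\mathcal{Y}_2$. The shift at step $t\in\{-2,-1\}$ is
\[
S_t(\cdot|x)=P_{t+1}(\cdot|x)-P_t(\cdot|x).
\]
Shifts at different values of $x$ may depend on each other in any way. Without a subscript, $\E$ and $\Var$ refer to the randomness of the shifts. The two assumptions of \citet{bpr} are as follows.

\begin{assumption}[Centered shifts]\label{ass:centered}
The shifts are martingale differences: $\E[S_{-2}]=0$ and $\E[S_{-1}\mid S_{-2}]=0$.
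\end{assumption}

\begin{assumption}[Symmetry]\label{ass:symmetry}
There are constants $\kappa_{-2},\kappa_{-1}\in(0,1)$ such that, for every $x$ and every $D\subseteq\mathcal{Y}_1\times\mathcal{Y}_2$,
\begin{align*}
\Var\big(S_{-2}(D|x)\big)&=\kappa_{-2}\,P_{-2}(D|x)\big(1-P_{-2}(D|x)\big),\\
\Var\big(S_{-1}(D|x)\mid S_{-2}\big)&=\kappa_{-1}\,P_{-1}(D|x)\big(1-P_{-1}(D|x)\big).
\end{align*}
\end{assumption}

We hold $P_{-2}$, $\kappa_{-2}$ and $\kappa_{-1}$ fixed, and call any joint law of the shifts that satisfies both assumptions a \emph{model}. The error of a predictor $\hat\tau$ is averaged over the shifts and the covariates:
\[
\MSE(\hat\tau)=\sum_x P_{-2}(X=x)\,\E\big[(\tau(x)-\hat\tau(x))^2\big].
\]

\begin{theorem}[Errors under symmetric shifts; \citealp{bpr}]\label{thm:mse}
Let $K_1=\kappa_{-1}\E_{-2}[(Y_2-\E_{-2}[Y_2|X])^2]$. If Assumptions~\ref{ass:centered} and~\ref{ass:symmetry} hold, then
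\begin{align*}
\MSE(\tau^C)&=\kappa_{-2}\,\E_{-2}\big[(Y_2-\E_{-2}[Y_2|Y_1,X])^2\big]+(1-\kappa_{-2})K_1,\\
\MSE(\tau^A)&=\kappa_{-2}\,\E_{-2}\big[(Y_2-\E_{-2}[Y_2|X])^2\big]+(1-\kappa_{-2})K_1,\\
\MSE(\tilde\tau^B)&=\E_{-2}\big[(\E_{-2}[Y_2-\tilde Y_1|X])^2\big]\\
&\quad+\kappa_{-2}\,\E_{-2}\big[(Y_2-\tilde Y_1-\E_{-2}[Y_2-\tilde Y_1|X])^2\big]+(1-\kappa_{-2})K_1.
\end{align*}
\end{theorem}

Since $(1-\kappa_{-2})K_1=K_1+O(\kappa_{-1}\kappa_{-2})$, this is the original statement with the remainder written out. The proof, in Appendix~\ref{app:main}, establishes the formulas for each $x$ separately. They therefore also hold if $X$ is drawn from any other law on $\mathcal{X}$, independently of the shifts, provided that this law is used for $X$ on both sides.

The proof also explains the terms. It treats $\kappa_t$ as the probability that, at step $t$, the population with covariates $x$ is replaced by copies of one of its members. If this happens at the first step, the analyst sees that member's $Y_1$ and has to guess the same member's $Y_2$. This gives the terms with leading factor $\kappa_{-2}$. If it happens only at the second step, the analyst sees nothing of that member, and all approaches pay the same price. This gives $(1-\kappa_{-2})K_1$; the factor $1-\kappa_{-2}$ appears because a second replacement changes nothing. If it never happens, only the bias of the proxy is left.

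\subsection{Comparison with all other approaches}

\citet{bpr} use Theorem~\ref{thm:mse} to rank $\tau^C$ ahead of $\tau^A$ and $\tilde\tau^B$. The interpretation above suggests more, since $\E_{-2}[Y_2|Y_1,X]$ is the best possible guess of one member's $Y_2$. To state this, take the laws of $X$ in the three periods to be fixed. Call $\hat\tau$ \emph{feasible} if each $\hat\tau(x)$ is a measurable function of the array $(P_{-1}(y_1|x'))_{y_1,x'}$. The function may depend on all the fixed quantities, including $\kappa_{-2}$ and $\kappa_{-1}$.

\begin{corollary}[The hybrid approach is minimax]\label{cor:minimax}
For every feasible predictor $\hat\tau$,
\[
\sup_{\text{models}}\MSE(\hat\tau)\;\ge\;\sup_{\text{models}}\MSE(\tau^C).
\]
\end{corollary}

Appendix~\ref{app:minimax} proves this by the classical argument that a Bayes rule with constant risk is minimax \citep[Section~5.1]{lc}.

\subsection{Asymmetric shifts}

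The second theorem of \citet{bpr} replaces symmetry by an invariance condition. We include it for completeness. They describe $\tau^C$ informally as a best guess, and Appendix~\ref{app:asym} turns that description into a short proof.

\begin{theorem}[Ranking under asymmetric shifts; \citealp{bpr}]\label{thm:asym}
If Assumption~\ref{ass:centered} holds and $P_t(y_2|y_1,x)$ does not depend on $t$, then $\MSE(\tau^C)\le\min\{\MSE(\tau^A),\MSE(\tilde\tau^B)\}$.
\end{theorem}

\section{CONCLUSIONS AND LIMITATIONS}

For the three predictors studied here, mean-squared error cannot distinguish many small shocks from a rare total collapse with the same second moments. Working with the collapse gives the error formulas with almost no calculation, and it identifies the hybrid approach as minimax.

Like the original theorem, our results concern finite alphabets and infinite data. The exchange of models relies on the squared loss and on errors that are affine in $(P_{-1},P_0)$. For other losses or for nonlinear predictors, the error can vary from model to model, and Corollary~\ref{cor:minimax} addresses only the worst case.

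\begin{thebibliography}{99}

\bibitem[Altham(1976)]{altham}
P.~M.~E. Altham. Discrete variable analysis for individuals grouped into families. \emph{Biometrika}, 63:263--269, 1976.

\bibitem[Bansak et~al.(2023)]{bpr}
K.~Bansak, E.~Paulson, and D.~Rothenh\"ausler. Learning under random distributional shifts. arXiv:2306.02948, 2023.

\bibitem[Blackwell and MacQueen(1973)]{bm}
D.~Blackwell and J.~B. MacQueen. Ferguson distributions via P\'olya urn schemes. \emph{The Annals of Statistics}, 1:353--355, 1973.

\bibitem[Cohen(1976)]{cohen}
J.~E. Cohen. The distribution of the chi-squared statistic under clustered sampling from contingency tables. \emph{Journal of the American Statistical Association}, 71:665--670, 1976.

\bibitem[Griffiths and Mano(2015)]{gm}
R.~Griffiths and S.~Mano. The star-shaped $\Lambda$-coalescent and Fleming--Viot process. arXiv:1506.07298, 2015.

\bibitem[Jeong and Rothenh\"ausler(2022)]{jr22}
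Y.~Jeong and D.~Rothenh\"ausler. Calibrated inference: statistical inference that accounts for both sampling uncertainty and distributional uncertainty. arXiv:2202.11886, 2022.

\bibitem[Jeong and Rothenh\"ausler(2024)]{jr24}
Y.~Jeong and D.~Rothenh\"ausler. Out-of-distribution generalization under random, dense distributional shifts. arXiv:2404.18370, 2024.

\bibitem[Lehmann and Casella(1998)]{lc}
E.~L. Lehmann and G.~Casella. \emph{Theory of Point Estimation}. Springer, second edition, 1998.

\bibitem[Lindeberg(1922)]{lindeberg}
J.~W. Lindeberg. Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. \emph{Mathematische Zeitschrift}, 15:211--225, 1922.

\bibitem[Zhang and Rothenh\"ausler(2026)]{zr}
I.~Zhang and D.~Rothenh\"ausler. Summary-powered prediction under distribution shift. arXiv:2609.30908, 2026.

\end{thebibliography}

\appendix

\section{PROOFS}

\subsection{Proof of Theorem~\ref{thm:mse}}\label{app:main}

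\begin{proof}
Fix $x$ and omit the conditioning on $X=x$ from the notation.

\smallskip
\noindent\textbf{All models have the same errors.} Each of the three errors is a fixed affine function of the entries of $P_{-1}$ and $P_0$, and $\E[P_{-1}]=\E[P_0]=P_{-2}$. So it suffices to see that the assumptions determine the second moments of these entries. For every event $D$ they give
\[
\E[P_{t+1}(D)^2]=(1-\kappa_t)\,\E[P_t(D)^2]+\kappa_t\,P_{-2}(D),\qquad t=-2,-1,
\]
which determines $\E[P_t(D)^2]$ in all periods. Products within a period reduce to such squares, since $2P_t(a)P_t(b)=P_t(\{a,b\})^2-P_t(a)^2-P_t(b)^2$ for points $a\ne b$. Across periods, $\E[P_0(a)P_{-1}(b)]=\E[P_{-1}(a)P_{-1}(b)]$ by Assumption~\ref{ass:centered}.

\smallskip
\noindent\textbf{The coin model.} At step $t$, toss a fresh coin that shows heads with probability $\kappa_t$. On tails, set $P_{t+1}=P_t$. On heads, draw a point $Z$ from $P_t$ and let $P_{t+1}$ be the point mass at $Z$. Do this independently for each $x$. Given the past, $S_t(D)$ is the centered Bernoulli variable $1_D(Z)-P_t(D)$ with probability $\kappa_t$, and is zero otherwise. Hence both assumptions hold, and we may compute in this model.

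\smallskip
\noindent\textbf{Three cases.} A point mass never moves again, so only the first head matters. Whichever step it occurs at, the point $(Y_1,Y_2)$ drawn there has law $P_{-2}$, and $\tau=Y_2$. Substituting into the definitions of the predictors gives:
\begin{center}
\small
\begin{tabular}{llccc}
\toprule
First head & Probability & $\tau-\tau^C$ & $\tau-\tau^A$ & $\tau-\tilde\tau^B$\\
\midrule
step $-2$ & $\kappa_{-2}$ & $Y_2-\E_{-2}[Y_2|Y_1]$ & $Y_2-\E_{-2}[Y_2]$ & $Y_2-\tilde Y_1$\\
step $-1$ & $(1-\kappa_{-2})\kappa_{-1}$ & $Y_2-\E_{-2}[Y_2]$ & $Y_2-\E_{-2}[Y_2]$ & $Y_2-\E_{-2}[\tilde Y_1]$\\
none & $(1-\kappa_{-2})(1-\kappa_{-1})$ & $0$ & $0$ & $\E_{-2}[Y_2-\tilde Y_1]$\\
\bottomrule
\end{tabular}
\end{center}
In each error column, all three entries have the same mean, namely the constant at the bottom. The mean square of that error is therefore
\[
(\text{bottom entry})^2+\kappa_{-2}\Var_{-2}(\text{top entry})+(1-\kappa_{-2})\kappa_{-1}\Var_{-2}(Y_2).
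\]
Averaging over $x$ gives the three formulas.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:minimax}}\label{app:minimax}

\begin{proof}
Work in the coin model. Let the $\sigma$-field $\mathcal{G}$ record, for every $x$, the first coin and, if it shows heads, the coordinate $Y_1$ of the point drawn. Every feasible predictor is $\mathcal{G}$-measurable. By independence across $x$, the conditional mean $\E[\tau(x)\mid\mathcal{G}]$ is $\E_{-2}[Y_2|Y_1,X=x]$ if the first coin at $x$ shows heads, and $\E_{-2}[Y_2|X=x]$ otherwise. In both cases it equals $\tau^C(x)$. Conditional expectation minimizes mean-squared error, so $\MSE(\hat\tau)\ge\MSE(\tau^C)$ in this model. By Theorem~\ref{thm:mse}, the right-hand side is the same in every model.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:asym}}\label{app:asym}

\begin{proof}
Invariance gives $\tau^C(x)=\E_{-1}[Y_2|X=x]$, which equals $\E[\tau(x)\mid S_{-2}]$ by Assumption~\ref{ass:centered}. Hence $\tau^C(x)$ is closest to $\tau(x)$ in mean square among all functions of $S_{-2}$. Both $\tau^A(x)$ and $\tilde\tau^B(x)$ are such functions. Averaging over $x$ gives the claim.
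\end{proof}

\end{document}
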